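# Coresets for Mixed Facilities and the Price of Outlier Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small a coreset can be when the $k\ge2$ facilities are flats of different dimensions. The cost is the sum of distances or of squared distances, and a coreset is a nonnegatively weighted subset of the $n$ input points. The main case, introduced by Feldman, Fiat and Sharir, fits $a\ge1$ lines while $k-a$ point facilities absorb clusters of outliers. Known constructions have size exponential in $k$.

We prove that, for $\varepsilon\le1/100$ and large $n$, the optimal size is $\varepsilon^{-1}\log n\cdot\sum_{i\le a+1}\binom ki$, up to a factor $O(a^2)$. For a fixed number of lines this is $\Theta(k^{a+1}\varepsilon^{-1}\log n)$. For one flat of any positive dimension and $k-1$ points, with $\varepsilon$ and the ambient dimension fixed, the optimal size is $k^2\log n$, up to a factor $O(\log^2k)$. For every other combination that includes a flat of positive dimension, there are inputs from which no point can be removed.

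## 1 Introduction

A coreset is a small weighted subset of the input that assigns nearly the correct cost to every candidate solution. For $k$ point facilities, in fixed dimension and at fixed accuracy, its size can be made independent of $n$ and nearly linear in $k$ [3, 6]. Feldman, Fiat and Sharir [5] constructed coresets for facilities that may also be lines, and for a single flat of higher dimension.

One of their applications, *data fitting with outliers* (problem P5 in [5]), is our guiding example. The data lie near a few lines, except for some clusters of outliers of unknown sizes, and each such cluster is assigned a point facility. Their construction pays as much for a point as for a line, so its size is exponential in the number of outlier clusters. Since point facilities alone are cheap, one might hope for a bound of the form $F(a)\cdot\mathrm{poly}(k)\cdot\log n$ when only $a$ of the $k$ facilities are lines. We show that no such bound exists, and we find the correct one.

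**Mixed facilities.** A *type* is a list of integers $d-1\ge j_1\ge\dots\ge j_k\ge0$. A *query* of this type is a collection $Y$ of $k$ flats in $\mathbb R^d$ with these dimensions. Fix $z=1$ (median) or $z=2$ (mean). For a weighted set $\mathcal S$ let
$$\nu_Y(\mathcal S)=\sum_{p\in\mathcal S}w(p)\operatorname{dist}(p,Y)^z .$$
The input $P$ is a multiset of $n$ points of weight one. A subset $\mathcal S\subseteq P$ with nonnegative weights is an *$\varepsilon$-coreset* for the type if
$$|\nu_Y(\mathcal S)-\nu_Y(P)|\le\varepsilon\,\nu_Y(P)\qquad\text{for every query }Y.$$
Unless stated otherwise, $k\ge2$, $d\ge2$ and $0<\varepsilon\le1/100$. Logarithms are to base 2. We write $a$ for the number of facilities of positive dimension, and
$$\Phi=\Phi(a,k)=\sum_{i=0}^{a+1}\binom ki .$$

**Results.** The following three cases cover all types with $a\ge1$.

**C1** *Lines and points.* For every $n\ge\Phi/\varepsilon$, some set of $n$ collinear points requires coresets of size
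$$\Omega\!\left(\frac\Phi\varepsilon\log\frac{2\varepsilon n}\Phi\right).$$
Every set of $n\ge\Phi/\varepsilon$ points in $\mathbb R^d$ has a coreset of size
$$O\!\left(a^2\,\frac\Phi\varepsilon\log\frac{2\varepsilon n}\Phi+\frac{dk\log k}{\varepsilon^{2z}}\right).$$
The constants are absolute (Theorems 2.2 and 3.1). For fixed $a$ and large $n$, both bounds are $\Theta(k^{a+1}\varepsilon^{-1}\log n)$. Thus each line raises the exponent of $k$ by exactly one.

**C2** *One flat and points.* For fixed $d$, there is a coreset of size $O(k^2\varepsilon^{-2-z}\log^2(k/\varepsilon)\log n)$ for $k-1$ points together with one flat of any dimension (Theorem 3.3). If the flat has positive dimension, the lower bound of C1 holds with $\Phi=\Theta(k^2)$. So the exponent of $k$ is 2, whatever that dimension is.

**C3** *All remaining types.* If $j_1\ge2$ and $j_2\ge1$, then for every $n$ there is an input whose only coresets contain all $n$ points (Theorem 3.4).

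In particular, coresets of size $o(n)$ exist for all inputs exactly when $j_1j_2\le1$. Our results concern size, and we make no claims about construction time. The lower bound examples have exponentially large spread. The factor $a^2$ in C1 remains open, as do the factor $\log^2k$ and the dependence on $\varepsilon$ in C2.

**Related Work.**

**C1** The construction of [5] reduces lines to multiplicatively weighted point facilities. For $k$ freely weighted facilities and collinear input, Har-Peled [11] obtained size $2^{O(k)}\varepsilon^{-k-1}\log^{k+1}n$. He also proved two separate lower bounds, one exponential in $k$ and one logarithmic in $n$. Feldman and Schulman [7] removed the collinearity assumption. The recent paper [4] still works with a bound that contains $(k+1)^{O(k)}$.

For $k$ lines, Feldman and Langberg [6] obtained size $(\varepsilon^{-1}\log n)^{O(k)}+O(dk/\varepsilon^2)$. Varadarajan and Xiao [16, 17] bounded the total sensitivity by a function of $k$ times $\log n$, and showed with a geometric progression that the logarithm is needed. We know of no earlier bound polynomial in the number of point facilities, even in the presence of a single line.

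**C2** The paper [5] treats a higher-dimensional flat only as the sole facility. Several flats can be handled when the input lies on a polynomially bounded integer grid [16]. Our bound needs no such assumption. Coresets that tolerate a given number of outlier *points* are known for extent measures [1] and for point clustering [13], but an outlier *cluster* may contain any number of points.

**C3** Har-Peled [10] showed that covering by two slabs in $\mathbb R^3$ admits no small coreset. Theorem 3.4 is a short adaptation of his idea to a plane and a line, included to complete the classification.

We also borrow several methods. The passage from lines to weighted facilities is from [5], and certificates for the maximum distance are from [2]. Peeling certificates in order to control sums is from [16]. Projecting onto an optimal solution and sampling the residuals follows [6, 17].

**Why binomial coefficients?** Place two clusters far apart on a line, one much smaller in diameter than the other. To examine the large cluster, a query can suppress the cost of the small one with a point facility. To examine the small cluster, it must suppress the large one to a much finer precision, and this takes a nearly parallel line. So one branch spends a point and the other spends a line, which is Pascal's recurrence. The upper bound shows that every collinear set can be split in this asymmetric way.

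Section 2 treats collinear inputs and contains the main lower bound. Section 3 treats arbitrary inputs in $\mathbb R^d$.

## 2 Coresets for Points on a Line

In this section the input lies on the $x_1$-axis $\ell$, which we identify with $\mathbb R$. Throughout the paper, $f=\operatorname{dist}(\cdot,Y)$ denotes the distance function of a query. It is 1-Lipschitz.

### 2.1 The lower bound

A *weighted facility* is a function $x\mapsto W|x-c|$ with $c\in\ell$ and $0<W\le1$. On $\ell$, it equals the distance to a line in the $x_1x_2$-plane that meets $\ell$ at $c$ with angle $\arcsin W$. Adding the directions $e_3,\dots,e_{j+1}$ gives a $j$-flat with the same distances, for any $1\le j\le d-1$. When $W=1$, the point $c$ also realizes the function.

Write $[i]=\{1,\dots,i\}$. The input will be a union of groups $G_\sigma$, indexed by binary strings $\sigma$. We identify $G_\sigma$ with $[n_\sigma]$, where $n_\sigma\ge1$ is its size.

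**Lemma 2.1.** *Let $\Sigma$ be a finite prefix-free set of binary strings, let sizes $n_\sigma$ be given, and let $0<\eta<1$. The groups can be placed in $[0,1]$ so that the following holds. For all $\sigma\in\Sigma$ and $i\in[n_\sigma]$ there is $\rho\in(0,1]$ such that, for every $Z\subseteq[i]$, the set $F=[i]\setminus Z\subseteq G_\sigma$ has a function $f$ with these properties:*

*(i) $f$ is the minimum of $|\sigma|+1+|Z|$ weighted facilities. The number of them with weight less than 1 is at most the number of ones in $\sigma$.*

*(ii) $f\ge\rho$ on $F$, and $f\le\eta\rho$ on all other points of all groups.*

*(iii) If $\sigma$ contains a one, then $f\le(1+\eta)\rho$ on $F$.*

*Proof.* We use induction on the maximum length of a string. If $\Sigma$ consists of the empty string, place the $t$-th point at $x_t=(\eta/2)^t$. Take $\rho=x_i/2$, and put facilities of weight 1 at the origin and at the points of $Z$. A point $x_t\in F$ is at distance at least $x_t/2\ge\rho$ from all of them. For $t>i$ we have $f(x_t)\le x_{i+1}=\eta\rho$.

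Otherwise, split $\Sigma$ according to the first symbol and delete that symbol. Let $P^0,P^1\subset[0,1]$ be the two sets given by induction, one of which may be empty. Choose $0<\tau\le1$ with $\tau\le\eta\rho$ for all the finitely many values $\rho$ used in $P^0$. Put $R=2/\eta$, and take the set $P^0\cup(R+\tau P^1)$.

If $\sigma$ starts with 0, keep $\rho$ and the facilities used in $P^0$, and add a facility of weight 1 at $R$. Its value is at most $\tau\le\eta\rho$ on $R+\tau P^1$, and at least $1\ge\rho$ on $P^0$.

If $\sigma$ starts with 1, move the facilities used in $P^1$ along with that set, and multiply $\rho$ by $\tau$. Add a facility of weight $\rho/R$ at the origin. Its value is at most $\eta\rho$ on $P^0$, and lies in $[\rho,(1+\eta)\rho]$ on $R+\tau P^1$.

In both cases (i)–(iii) hold. Finally, divide all coordinates and all values $\rho$ by $R+1$. □

**Theorem 2.2.** *Consider any type with $a\ge1$, and let $n\ge\Phi/\varepsilon$. There is a set of $n$ points on $\ell$ such that every $\varepsilon$-coreset for it has size at least*
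$$\frac{\Phi}{160\,\varepsilon}\left\lfloor\log\frac{2\varepsilon n}{\Phi}\right\rfloor .$$

*Proof.* Let $\Sigma$ consist of

- the strings of length at most $k-1$ that contain exactly $a$ ones and end with a one, and
- the strings of length exactly $k-1$ that contain between $1$ and $a-1$ ones.

This set is prefix-free. Put $s_\sigma=k-|\sigma|\ge1$ and $\Lambda=\sum_\sigma s_\sigma$. Classifying the $(a+1)$-subsets of $[k]$ by their $a$ smallest elements gives
$$\Lambda=\binom k{a+1}+\sum_{i=1}^{a-1}\binom{k-1}i\ \ge1 .$$
On the other hand,
$$\Phi=\binom k{a+1}+\binom{k-1}a+2\sum_{i=0}^{a-1}\binom{k-1}i\le2\Lambda+2 .$$
Hence $\Phi/4\le\Lambda\le\Phi$. Choose sizes $n_\sigma\ge s_\sigma\lfloor n/\Lambda\rfloor\ge s_\sigma n/(2\Phi)$ that sum to $n$. Let $P$ be the set of Lemma 2.1 with $\eta=\varepsilon/(12n)$.

Let $F=[i]\setminus Z\subseteq G_\sigma$ with $|Z|<s_\sigma$. The function $f$ of the lemma uses at most $k$ facilities, of which at most $a$ have weight less than 1. It is therefore realized on $P$ by a query, with any unused facilities placed far away. Every string of $\Sigma$ contains a one, so $|(f/\rho)^z-\mathbf 1_F|\le3\eta$ on $P$.

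Let $w$ be the weights of a coreset, extended by zero. Taking $F=G_\sigma$ gives $(1-3\eta)w(G_\sigma)\le(1+\varepsilon)(n_\sigma+3\eta n)$. Thus $w(G_\sigma)\le2n_\sigma$ and $w(P)\le2n$. For every $F$ as above it follows that
$$\big|w(F)-|F|\big|\le\varepsilon(|F|+3\eta n)+9\eta n\le\varepsilon(|F|+1).\tag{2.1}$$

Fix $\sigma$, write $s=s_\sigma$, and let $i$ be a power of two in $[s/(4\varepsilon),n_\sigma]$. Let $A\subseteq[i]$ be a nonempty set of at most $s$ points, with largest element $i'$. Inequality (2.1) applies to both $[i']$ and $[i'-1]\setminus A$, whose difference is $A$. Hence
$$w(A)\le s+3\varepsilon i\le7\varepsilon i .$$
By (2.1) again, $[i]\setminus[i/2]$ has weight at least $i/4$. If it contains $N$ coreset points, then $\lceil N/s\rceil\cdot7\varepsilon i\ge i/4$, and so $N\ge s/(40\varepsilon)$.

There are at least $\lfloor\log(2\varepsilon n/\Phi)\rfloor$ choices of $i$, and the sets $[i]\setminus[i/2]$ are disjoint. Summing over $i$ and $\sigma$ proves the theorem. □

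### 2.2 Certificates

A subset $Q\subseteq X$ is a *$K$-certificate* for a family of nonnegative functions if $\max_Xf\le K\max_Qf$ for every $f$ in the family.

A *term* is a function $h(x)=\|\alpha+x\gamma\|$ on $\ell$, where $\alpha,\gamma$ are vectors and $\|\gamma\|\le1$. It is a *unit term* if $\|\gamma\|=1$, in which case $|x-y|\le h(x)+h(y)$. The distance to a line is a term, and the distance to a point is a unit term. An *$(a,b)$-function* is the minimum of at most $a$ arbitrary terms, called *free*, and at most $b$ unit terms. The minimum of no terms is $+\infty$.

For a given $b$, let NET$(X)$ consist of the first $b+1$ points of a farthest-first traversal of $X$ [9], or of all of $X$ if it has fewer points. Its *radius* $r$ is the largest distance from a point of $X$ to it, with $r=0$ for empty $X$. If $r>0$, the net has $b+1$ points at mutual distances at least $r$.

**Algorithm** LINE-CERTIFICATE$(X,a,b)$
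*Input:* A finite multiset $X\subset\ell$, and integers $a,b\ge0$.
*Output:* A 9-certificate of $X$ for $(a,b)$-functions.

1. If $X$ is empty, return it. If $X$ has diameter 0, return one of its points.
2. If $a=0$, return NET$(X)$.
3. Cut the interval spanned by $X$ into four equal parts, partitioning $X$ into $X_1,\dots,X_4$.
4. Let $N_i=$ NET$(X_i)$, starting $N_1$ at the leftmost point and $N_4$ at the rightmost point.
5. Let $i^*$ be the index of a net of largest radius.
6. Let $X_{\rm near}=\bigcup_{|i-i^*|\le1}X_i$ and $X_{\rm far}=X\setminus X_{\rm near}$.
7. Let $Q_{\rm far}=$ LINE-CERTIFICATE$(X_{\rm far},a-1,b)$.
8. Let $Q_{\rm near}=$ LINE-CERTIFICATE$(X_{\rm near},a,b-1)$, using the parameters $(a-1,0)$ instead if $b=0$.
9. Return $N_1\cup\dots\cup N_4\cup Q_{\rm far}\cup Q_{\rm near}$.

**Lemma 2.3.** *The output has at most $5\,\Phi(a,a+b+1)$ points.*

*Proof.* Let $T(a,b)$ be the largest output size, and put $\Psi(a,b)=\Phi(a,a+b+1)$. We have $T(0,b)\le b+1$. For $a,b\ge1$,
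$$T(a,0)\le2T(a-1,0)+4,\qquad T(a,b)\le T(a-1,b)+T(a,b-1)+4(b+1).$$
Also $\Psi(0,b)=b+2$, $\Psi(a,0)=2^{a+1}$, and $\Psi(a,b)=\Psi(a-1,b)+\Psi(a,b-1)$. Induction gives $T(a,b)\le5\Psi(a,b)-4(b+2)$. □

**Lemma 2.4.** *The output $Q$ is a 9-certificate of $X$ for $(a,b)$-functions.*

*Proof.* We use induction on $a+b$. Assume that $X$ has diameter $\Delta>0$, and let $\rho=\max_Qf<\infty$. Say that a term *serves* a point if its value there is at most $\rho$.

If every net computed in the current call has radius at most $2\rho$, then $f\le3\rho$ on $X$. Otherwise the net of largest radius has $b+1$ points, no two of which are served by the same unit term. One of them is then served by a free term $h$. In particular $a\ge1$.

Suppose that some term serves two points $x,y\in X$ with $|x-y|\ge\Delta/4$. Each point of $X$ has the form $x+\theta(y-x)$ with $|\theta|\le4$. The term is at most $\rho+2|\theta|\rho\le9\rho$ there, and we are done. So assume that no term serves such a pair.

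The term $h$ serves a point of $X_{i^*}$, so it serves no point of $X_{\rm far}$. Deleting it leaves an $(a-1,b)$-function that is at least $f$ everywhere and at most $\rho$ on $Q_{\rm far}$. By induction, $f\le9\rho$ on $X_{\rm far}$.

One of the two extreme points of $X$ is at distance at least $\Delta/4$ from $X_{\rm near}$. It belongs to $Q$, so some term serves it, and this term serves no point of $X_{\rm near}$. Delete this term from $f$. If $b=0$, what remains is an $(a-1,0)$-function. If $b\ge1$, it is an $(a,b-1)$-function, because a unit term may be counted as free. By induction, $f\le9\rho$ on $X_{\rm near}$. □

### 2.3 From certificates to sums

This subsection applies to any $P\subset\mathbb R^d$ and any type. Sampling by the sensitivity bounds that certificates give [16] would lose a factor of about $k$. We avoid this loss by building the certificates for a few more point facilities than the queries have.

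Suppose that every submultiset of $P$ has a $K$-certificate of size at most $T$ for the type *enlarged by $t\ge1$ point facilities*. Partition $P$ into *layers* $Q_1,Q_2,\dots$, where $Q_i$ is such a certificate of $P\setminus(Q_1\cup\dots\cup Q_{i-1})$. Pad each layer as it is removed, so that all but the last have exactly $T$ points. Put
$$U_m=Q_{m+1}\cup\dots\cup Q_{2m}.$$

**Lemma 2.5.** *For a query $Y$ and an integer $m\ge1$, define $\omega\ge0$ by*
$$mt\,\omega^z=2(2K)^z\,\nu_Y(U_m).\tag{2.2}$$
*Every $p\in U_{2m}$ with $f(p)>\omega$ has at least $m/2$ points of $U_m$ within distance $\omega$.*

*Proof.* Let $\rho=\omega/(2K)$. By Markov's inequality, at most $mt/2$ points of $U_m$ have $f>\rho$. So at least $m/2$ layers of $U_m$ contain at most $t$ such points each. Let $Q_i$ be one of these layers.

Move each point facility of $Y$ to its nearest point in $Q_i$. Place $t$ further point facilities in $Q_i$, covering its points with $f>\rho$. The new query is within distance $2\rho$ of all of $Q_i$, and hence within distance $2K\rho=\omega$ of $p$. Its facilities of positive dimension have not moved, and are farther than $\omega$ from $p$. Thus some point of $Q_i$ is within distance $\omega$ of $p$. □

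If $\omega=0$, then $f$ vanishes on $U_m$, and by the lemma it also vanishes on $U_{2m}$. We may therefore assume $\omega>0$ when estimating errors on $U_{2m}$.

### 2.4 The construction of the coreset

Write $\operatorname{osc}_B\phi=\max_B\phi-\min_B\phi$.

**Theorem 2.6.** *Consider the type with $a\ge1$ lines and $k-a$ points. Any multiset $P$ of $n$ points on $\ell$ can be partitioned into $O\big(a\,\Phi\,\varepsilon^{-1}\log(2+\varepsilon n/\Phi)\big)$ blocks so that, for every query $Y$,*
$$\sum_B|B|\operatorname{osc}_Bf^z\le\varepsilon\,\nu_Y(P).\tag{2.3}$$
*Consequently, one point from each block $B$, with weight $|B|$, gives an $\varepsilon$-coreset. The same partition works for $z=1$ and $z=2$.*

*Proof.* Let $t=\lceil k/(a+1)\rceil$. By Lemmas 2.3 and 2.4, we can form layers with $K=9$ and $T=5\Phi(a,k+t+1)$.

We first check that $T=O(\Phi)$. For $N\ge k$,
$$\frac{\Phi(a,N+1)}{\Phi(a,N)}=1+\frac{\sum_{i\le a}\binom Ni}{\sum_{i\le a+1}\binom Ni}\le1+\frac{2(a+1)}N .$$
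The inequality is trivial if $a+1>N/2$, and otherwise follows from $\binom N{i-1}=\frac i{N-i+1}\binom Ni$. The product of $t+1$ such factors is at most $\exp(2(a+1)(t+1)/k)=O(1)$.

Let $m_0=\lceil c\,a/\varepsilon\rceil$ for a sufficiently large absolute constant $c$. Each point of the first $2m_0$ layers forms its own block. For $m=m_0,2m_0,4m_0,\dots$, sort $U_{2m}$ and cut it into blocks of $m/m_0$ consecutive points, the last possibly shorter. Each $m$ contributes at most $2m_0T$ blocks, and $U_{2m}$ is empty once $2mT\ge n$. This gives the stated number of blocks.

Fix $m$ and $Y$, and let $\omega$ be as in (2.2). Let $\operatorname{var}(\phi)$ denote the total variation of $\phi$ along the sorted sequence $U_{2m}$. We claim that
$$\operatorname{var}(f^z)=O\big(a\,\nu_Y(U_m)/m\big).\tag{2.4}$$
Write $f^z=\phi_1+\phi_2$, where $\phi_1=\min(f,3\omega)^z$.

Terms are convex, so each sublevel set of $f$ on $\ell$ is a union of at most $k$ intervals. The sequence thus crosses each level at most $2k$ times, and $\operatorname{var}(\phi_1)\le2k(3\omega)^z$. This is within the bound (2.4), by (2.2) and $k/t\le a+1$.

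For $\phi_2$, scan the points of $U_{2m}$ with $f>3\omega$ from left to right. Whenever such a point $p$ is not yet covered, call it a *leader* and cover the interval $I_p=[p,p+2\omega]$. On $U_{2m}$ we have $\phi_2=\sum_p\phi_2\mathbf 1_{I_p}$. The function $f$ is 1-Lipschitz, the interval $I_p$ has length less than $f(p)$, and $f\le2f(p)$ on it. Hence $\operatorname{var}(\phi_2\mathbf 1_{I_p})=O(f(p)^z)$, including the jumps at the two ends.

By Lemma 2.5, each leader $p$ has at least $m/2$ points of $U_m$ within distance $\omega$, and $f\ge\frac23f(p)$ on them. These sets are disjoint, because leaders are more than $2\omega$ apart. So $\sum_pf(p)^z=O(\nu_Y(U_m)/m)$, which proves (2.4).

The blocks of $U_{2m}$ contribute at most $(m/m_0)\operatorname{var}(f^z)\le\varepsilon\,\nu_Y(U_m)$ to (2.3). The sets $U_m$ in use are disjoint, so summing over $m$ completes the proof. □

## 3 Coresets for $P\subseteq\mathbb R^d$

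We use three standard facts.

**(F1)** [8] Suppose that the sets of a family are described by $N$ real parameters, and that membership is a Boolean function of the signs of $q$ polynomials of bounded degree. Then the family has VC-dimension $O(N\log 2q)$.

**(F2)** [15, §§2.2, 2.6] A class of $[-1,1]$-valued functions of pseudo-dimension at most $D$, where $D\ge1$, has $L_2(\mu)$ covering numbers $(2/\eta)^{O(D)}$ at radius $\eta\le1$, for every probability measure $\mu$. By Dudley's inequality, a centered process indexed by the class, with subgaussian increments for the metric $L\|\cdot\|_{L_2(\mu)}$, has expected oscillation $O(L\sqrt D)$.

**(F3)** [14, 12] Consider a family of subsets of a finite set $X$ with VC-dimension at most $D$, and let $0<\lambda\le1/2$. Take a uniform random sample of size at least $cD\varepsilon^{-2}\lambda^{-1}\log(1/\lambda)$, where $c$ is an absolute constant, and give it equal weights that sum to $|X|$. With probability at least $2/3$, every set $A$ of the family satisfies $\big|w(A)-|A|\big|\le\varepsilon(|A|+\lambda|X|)$.

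### 3.1 Lines and points

**Theorem 3.1.** *For the type with $a\ge1$ lines and $k-a$ points, every multiset of $n$ points in $\mathbb R^d$ has an $\varepsilon$-coreset of size*
$$O\big(a^2\,\Phi\,\varepsilon^{-1}\log(2+\varepsilon n/\Phi)+dk\,\varepsilon^{-2z}\log k\big).$$

*Proof.* It suffices to obtain error $O(\varepsilon)$. Let $Y^*$ be a query of minimum cost, and let $\pi(p)$ be a point of $Y^*$ nearest to $p$. Put $r_p=\|p-\pi(p)\|^z$ and $R=\sum_pr_p$. Every query satisfies $R\le\nu_Y(P)$, and hence $\nu_Y(\pi P)\le4\nu_Y(P)$.

Assign each point to a facility of $Y^*$ that contains its projection. The points assigned to a point facility form one block. For each of the $a$ lines, partition the points assigned to it by applying Theorem 2.6 to their projections. The total number of blocks is within the first term of the bound. By (2.3), any nonnegative weights with $w(B)=|B|$ for all blocks satisfy
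$$\Big|\sum_p(w_p-1)f(\pi p)^z\Big|\le\varepsilon\,\nu_Y(\pi P).\tag{3.1}$$
If $R=0$ we are done, so assume $R>0$.

Put $\kappa=2\varepsilon^{1-z}$. The Lipschitz property, together with the AM–GM inequality when $z=2$, gives $|f(p)^z-f(\pi p)^z|\le\kappa r_p+\varepsilon f(\pi p)^z$. Let $\phi_Y(p)$ be $(f(p)^z-f(\pi p)^z)/(\kappa r_p)$ truncated to $[-1,1]$, or $0$ if $r_p=0$. Then
$$\big|f(p)^z-f(\pi p)^z-\kappa r_p\phi_Y(p)\big|\le\varepsilon f(\pi p)^z.\tag{3.2}$$
An inequality $\phi_Y(p)\ge y$ is decided by the signs of $O(k^2)$ polynomials of bounded degree in the $O(dk)$ parameters of $Y$. By (F1), the class $\{\phi_Y\}\cup\{0\}$ has pseudo-dimension at most $D=O(dk\log k)$.

Let $s=\lceil cD\kappa^2/\varepsilon^2\rceil$ for a large constant $c$. Keep the at most $s$ points with $r_p>R/s$, each with weight one. Greedily cut the rest of each block into pieces $A$ with $\sum_Ar_p\le2R/s$, so that all pieces but one per block have $\sum_Ar_p\ge R/s$. The number of pieces exceeds the number of blocks by at most $s$.

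For each piece, the polytope
$$\Big\{w\in\mathbb R^A_{\ge0}:\ \sum_Aw_p=|A|,\ \ \sum_Aw_pr_p=\sum_Ar_p\Big\}$$
contains the all-ones vector, and each of its vertices has at most two nonzero coordinates. Independently for each piece, choose a random vertex whose expectation is the all-ones vector. The resulting weights have support of the required size and satisfy (3.1).

Put $\xi_A(\phi)=\sum_Aw_pr_p\phi(p)$. Symmetrization with independent random signs $\sigma_A$ gives
$$\mathbb E\sup_Y\Big|\sum_p(w_p-1)r_p\phi_Y(p)\Big|\le2\,\mathbb E\sup_Y\Big|\sum_A\sigma_A\xi_A(\phi_Y)\Big| .$$
Condition on $w$, and let $\mu$ be the probability measure $\mu(p)=w_pr_p/R$. By Cauchy–Schwarz,
$$\sum_A\big(\xi_A(\phi)-\xi_A(\phi')\big)^2\le\frac{2R^2}s\,\|\phi-\phi'\|^2_{L_2(\mu)} .$$
By (F2), the expectation above is $O(R\sqrt{D/s})$, which is at most $\varepsilon R/\kappa$. Fix weights for which the supremum is at most $\varepsilon R/\kappa$. Then (3.1) and (3.2) give
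$$\Big|\sum_p(w_p-1)f(p)^z\Big|\le\varepsilon\nu_Y(\pi P)+\varepsilon R+\varepsilon(2+\varepsilon)\nu_Y(\pi P)=O(\varepsilon)\,\nu_Y(P).\qquad\square$$

### 3.2 One flat and points

In this subsection, implied constants depend on $d$. A *$\beta$-test* is a function $\min(|g|,\operatorname{dist}(\cdot,C))$, where $g$ is affine and 1-Lipschitz and $C$ is a set of at most $\beta$ points.

For any flat and any point $p$, there is such a $g$ for which $|g|$ is at most the distance to the flat everywhere, with equality at $p$. So a certificate for $b$-tests is also a certificate for $b$ points together with one flat of any dimension.

**Violations.** Let $Q\subseteq X$ be nonempty and let $K\ge8$. A *$(\beta,K)$-violation* is a $\beta$-test $f$ and a point $p\in X$ with $f(p)>K\max_Qf$. Let $v(Q,\beta,K)$ be the supremum of $f(p)$ over all violations, or $0$ if there are none. It is at most twice the diameter of $X$. It does not increase when $Q$ or $K$ grows or when $\beta$ decreases.

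**Algorithm** FLAT-CERTIFICATE$(X,b)$
*Input:* A finite nonempty multiset $X\subset\mathbb R^d$, and an integer $b\ge1$.
*Output:* An $O(1)$-certificate of $X$ for $b$-tests.

1. Put $\beta_{d+2}=b$. For $s=d+1,\dots,0$, put $\beta_s=(d+1)(\beta_{s+1}+1)$ and $K_s=8(24d^2)^s$.
2. Let $Q$ consist of one point of $X$.
3. For each stage $s=0,\dots,d+1$, repeat the following $2(\beta_0+1)^2$ times:
   - Let $v=v(Q,\beta_s,K_s)$. If $v=0$, return $Q$.
   - Choose a $(\beta_s,K_s)$-violation $(f,p)$ with $f(p)\ge v/2$, and add $p$ to $Q$.
4. Return $Q$.

The analysis shows that each stage makes $Q$ thick in one more direction, in a way that survives the deletion of outliers. We measure thickness by the following convex set.

**The core.** Let $\operatorname{core}_\beta(Q)$ be the set of $x\in\mathbb R^d$ such that $|g(x)|\le(d+1)\rho$ whenever $g$ is affine, $\rho\ge0$, and $|g|\le\rho$ on all but at most $\beta$ points of $Q$. It is compact and convex, and it grows when $Q$ grows or $\beta$ decreases.

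The core contains all but at most $(d+1)(\beta+1)$ points of $Q$. To see this, peel as in [1]: remove $\beta+1$ times the vertices of a maximum-volume simplex of the remaining points, with volume taken in their affine hull. A point that survives has barycentric coordinates in $[-1,1]$ with respect to each simplex. For any $g$ and $\rho$ as above, one of the simplices has $|g|\le\rho$ at all its vertices.

**Lemma 3.2.** *The output of* FLAT-CERTIFICATE *has size $O(b^2)$ and is a $K_{d+1}$-certificate for $b$-tests.*

*Proof.* The size bound is immediate, and so is the certificate property if the algorithm returns in Step 3. Otherwise let $Q_s$ be the set at the end of stage $s$, and let $v_s=v(Q_s,\beta_s,K_s)$. It suffices to show that $v_{d+1}=0$. Suppose not, so that $v_0\ge\dots\ge v_{d+1}>0$.

A point added when the current value is $v$ lies at distance at least $f(p)/2\ge v/4$ from $Q$. Since $v$ never increases, the points of $Q$ are always at mutual distances at least $v/4$. For the chosen violation, $\rho=\max_Qf$ is less than $v/8$, so each point of $C$ is within distance $\rho$ of at most one point of $Q$. Hence, at every step of stage $s$,
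$$|g|\le\rho\ \text{ on all but at most $\beta_s$ points of the current set }Q.\tag{3.3}$$

Put $\Gamma_s=\operatorname{core}_{\beta_{s+1}}(Q_s)$ and $\mathcal D_s=\Gamma_s-\Gamma_s$. These sets increase with $s$, and $|Q_s\setminus\Gamma_s|\le\beta_s$. We prove by induction that

> $\mathcal D_s$ contains an $s$-dimensional ball of radius $v_s/K_s$ centered at the origin.

For $s=d+1$ this is a contradiction. For $s=0$ it holds because $|Q_0|>\beta_0$, so $\Gamma_0$ is nonempty.

Assume the statement for some $s\le d$. Let $\|\cdot\|_s$ be the norm with unit ball $\mathcal D_s$ on the span of $\mathcal D_s$. By John's theorem, there is a centered ellipsoid $E$ with $E\subseteq\mathcal D_s\subseteq dE$. Let $V$ be the span of its $s$ longest axes, let $\Pi$ be the orthogonal projection onto $V$, and put $M=dK_s$. The corresponding semi-axes have length at least $v_s/M$, and $\Pi E\subseteq E$. Therefore
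$$\|\Pi x\|_s\le M\|x\|/v_s\quad(x\in\mathbb R^d),\qquad\|\Pi x\|_s\le d\quad(x\in\mathcal D_s).\tag{3.4}$$

*A partition of $X$.* Fix $o\in\Gamma_s$, and let $C=Q_s\setminus\Gamma_s$. Consider $p\in X$ with $\operatorname{dist}(p,C)>v_s$. Choose a linear functional $u$ with $|u|\le\|\cdot\|_s$ and $u(\Pi(p-o))=\|\Pi(p-o)\|_s$, and put
$$g(x)=\frac{v_s}M\,u(\Pi(x-o)).$$
By (3.4), $g$ is 1-Lipschitz, and $|g|\le v_s/K_s$ on $\Gamma_s$. So the $\beta_s$-test $\min(|g|,\operatorname{dist}(\cdot,C))$ is at most $v_s/K_s$ on $Q_s$. Its value at $p$ is then at most $v_s$, whether or not it forms a violation with $p$. It follows that $\|\Pi(p-o)\|_s\le M$.

Put all such points $p$ in one class, and classify the other points of $X$ by their nearest point of $C$. There are at most $\beta_s+1$ classes. Using (3.4) for the classes of the second kind, we get
$$\|\Pi(p-p')\|_s\le2M\qquad\text{whenever $p,p'$ are in the same class.}\tag{3.5}$$

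*A new direction.* Some class contains at least $2\beta_0+2$ of the points added in stage $s+1$. At least $\beta_{s+1}+2$ of these lie in $\Gamma_{s+1}$. Let $q$ be the last of the latter to be added, and let $f$, $g$ and $\rho$ now refer to the violation that added it. Then
$$|g(q)|\ge f(q)>24dM\rho,\qquad f(q)\ge v_{s+1}/2 .$$

By (3.3), some earlier point $q'\in\Gamma_{s+1}$ of the same class has $|g(q')|\le\rho$. Also by (3.3), $|g|\le(d+1)\rho$ on $\Gamma_s$, so the linear part of $g$ has absolute value at most $2(d+1)\rho$ on $\mathcal D_s$. Put $y=(q-q')-\Pi(q-q')$. Applying this linear part to $y$ and using (3.5), we obtain
$$\|y\|\ge f(q)-\rho-4(d+1)M\rho\ge f(q)/2\ge v_{s+1}/4 .$$

The vector $y$ is orthogonal to $V$ and lies in $\mathcal D_{s+1}+2M\mathcal D_s\subseteq3M\mathcal D_{s+1}$. Thus the symmetric convex set $\mathcal D_{s+1}$ contains a vector orthogonal to $V$ of length $v_{s+1}/(12M)$. By (3.4), it also contains the centered ball of that radius in $V$. It therefore contains a centered $(s+1)$-dimensional ball of radius $v_{s+1}/(24M)\ge v_{s+1}/K_{s+1}$. □

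**Theorem 3.3.** *Let $d$ be fixed. Every multiset of $n\ge2$ points in $\mathbb R^d$ has a weighted subset of size*
$$O\big(k^2\varepsilon^{-2-z}\log^2(k/\varepsilon)\log n\big)$$
*that is an $\varepsilon$-coreset for one $j$-flat and $k-1$ points, simultaneously for all $0\le j\le d-1$.*

*Proof.* Again it suffices to obtain error $O(\varepsilon)$. By Lemma 3.2, we can form the layers of Section 2.3 with $t=k$, $K=O(1)$ and $k\le T=O(k^2)$, for all $j$ at once. Keep $Q_1\cup Q_2$ with unit weights.

For $m=1,2,4,\dots$, replace each nonempty $U_{2m}$ by a weighted sample. The sets $\{f>y\}$ have VC-dimension $O(k\log k)$ by (F1), and we apply (F3) to them with $\lambda=\varepsilon^zk/(2T)$. We also apply (F3) to half-open axis-parallel cubes with $\lambda=1/(2T)$. Since $|U_{2m}|\le2mT$, some sample of size $O(k^2\varepsilon^{-2-z}\log^2(k/\varepsilon))$ satisfies both
$$\big|w(A)-|A|\big|\le\varepsilon(|A|+\varepsilon^zmk)\qquad\text{for all }A=U_{2m}\cap\{f>y\},\tag{3.6}$$
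$$\big|w(A)-|A|\big|\le\varepsilon(|A|+m)\qquad\text{for all }A=U_{2m}\cap(\text{a cube}).\tag{3.7}$$
There are at most $\log n$ values of $m$, which gives the size bound.

Fix $m$ and a query, and let $\omega$ be as in (2.2). Write $f^z=\phi_1+\phi_2$, where $\phi_1=\min(f,\omega/\varepsilon)^z$. Integrating (3.6) over the levels of $f^z$ from $0$ to $(\omega/\varepsilon)^z$ bounds the error for $\phi_1$ by
$$\varepsilon\,\nu_Y(U_{2m})+\varepsilon\,mk\,\omega^z=O(\varepsilon)\,\nu_Y(U_m\cup U_{2m}).$$

For $\phi_2$, tile $\mathbb R^d$ with half-open cubes of diameter $\omega$. Only cubes containing a point $p\in U_{2m}$ with $f(p)>\omega/\varepsilon$ contribute. Choose one such $p$ in each of these cubes, and let $A_p$ be the part of $U_{2m}$ in its cube.

Within distance $\omega$ of $p$, both $f^z$ and $\phi_2$ differ from their values at $p$ by at most $3\varepsilon f(p)^z$. By (3.7), the error for $\phi_2$ in this cube is $O(\varepsilon)f(p)^z(|A_p|+m)$. We have $\sum_pf(p)^z|A_p|=O(\nu_Y(U_{2m}))$. By Lemma 2.5, each $p$ has at least $m/2$ points of $U_m$ within distance $\omega$, and each point of $U_m$ is that close to only $O(1)$ cubes. So $\sum_pf(p)^zm=O(\nu_Y(U_m))$.

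The total error on $U_{2m}$ is thus $O(\varepsilon)\,\nu_Y(U_m\cup U_{2m})$. Summing over $m$ gives $O(\varepsilon)\,\nu_Y(P)$. □

### 3.3 The remaining types

**Theorem 3.4.** *Suppose that $j_1\ge2$ and $j_2\ge1$. For every $0<\varepsilon<1$ and every $n$, there is a set $P$ of $n$ coplanar points in $\mathbb R^d$ such that every $\varepsilon$-coreset contains all of $P$.*

*Proof.* Let $B=14/(1-\varepsilon)$, and let $p_t=(B^t,B^{2n-t},0,\dots,0)$ for $t\in[n]$. For $i\in[n]$, choose $\theta$ with $\sin\theta=B^{2i-2n}$. Let $Y_i$ contain the two flats
$$\operatorname{span}(e_1,\ e_2\cos\theta+e_3\sin\theta,\ e_4,\dots,e_{j_1+1})\qquad\text{and}\qquad\operatorname{span}(e_2,\dots,e_{j_2+1}),$$
with its other facilities far away. The distances from $p_t$ to these flats are $B^{2i-t}$ and $B^t$, so $\operatorname{dist}(p_t,Y_i)=B^{i-|t-i|}$. Hence $B^{zi}\le\nu_{Y_i}(P)\le3B^{zi}$.

Applying the coreset inequality to $Y_t$ shows that $p_t$ has weight at most 6, for every $t$. If a coreset $\mathcal S$ omits $p_i$, then
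$$\nu_{Y_i}(\mathcal S)\le\frac{12}{B-1}\,B^{zi}<(1-\varepsilon)\,\nu_{Y_i}(P),$$
a contradiction. □
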